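# A sharp impossibility theorem for approximate solutions in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miglierina, Molho, Patrone and Tijs proved that a solution map which satisfies their rationality axioms, and is invariant under all translations and positive multiplications, selects either only weakly efficient points or all admissible points.

We determine exactly how much affine invariance produces this dichotomy. For any pointed closed convex cone with nonempty interior in $\mathbb R^n$, a group of affine order automorphisms forces it if and only if the group contains a contraction and all its orbits are dense. Every other group leaves invariant a family of nontrivial approximate solutions which shrinks to the weakly efficient frontier.

For polyhedral cones, density of the orbits can be replaced by the absence of invariant proper affine subspaces. For virtually solvable groups, it can be replaced by the absence of nonempty invariant proper algebraic sets. Neither replacement is valid in general.

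Finally, for the Pareto order, we show that two von Neumann–Morgenstern transformations suffice in every dimension, and we list the maximal groups of such transformations which allow approximation.

**Key words:** vector optimization, approximate solution, impossibility theorem, invariance group.

**MSC:** 90C29, 91B06

## 1 Introduction

An impossibility theorem shows that some item in a list of desirable properties has to be weakened. It seldom shows by how much. We answer this second question for the invariance properties of approximate solutions.

The usual notions of approximate solution depend on the scales on which the objectives are measured. Additive tolerances, such as those of Loridan [11] and Deng [6] or those given by improvement sets [3], need fixed units. Multiplicative tolerances [16] need fixed origins. A von Neumann–Morgenstern utility provides neither.

Norde, Patrone and Tijs [15] turned this difficulty into an impossibility theorem for scalar problems. Miglierina, Molho, Patrone and Tijs [13, Theorem 3.3] treated vector problems. Under four rationality axioms, they showed that invariance under all maps $x\mapsto\lambda x+b$, $\lambda>0$, leaves only two kinds of solution maps: those which select nothing but weakly efficient points, and the one which selects everything. This is the closest earlier result, and we know of no later strengthening of it.

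That theorem concerns a single group, in which all objectives are rescaled by the same factor. It does not cover a decision maker who knows something about the origins, or who rescales the objectives by different but related factors. We allow an arbitrary group $G$ of affine order automorphisms and give a necessary and sufficient condition for impossibility.

Section 2 recalls the axioms and describes a class of maps which satisfy them.

Section 3 contains the main theorem. The decisive object is the closure $\Lambda(G)$ of the set of fixed points of the contractions in $G$. Impossibility holds exactly when $\Lambda(G)=\mathbb R^n$. Whenever $\Lambda(G)\ne\emptyset$, we also find the largest invariant solution map, other than the one which selects everything. We then characterize the groups for which the axiom of weak approximation consistency is not needed. The group of [13] is one of them.

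Section 4 turns the criterion into an algebraic one for virtually solvable groups, and hence for all groups when the cone is polyhedral. For groups of homotheties the relevant orbit closures were described by Ayadi and N'Dao [2]. Our argument for solvable groups rests on Green's theorem on nilflows [1]. Two constructions show that the hypotheses of this section cannot be omitted.

Section 5 deals with the Pareto order and von Neumann–Morgenstern transformations. It gives a finite test for impossibility and lists the maximal groups which escape it. These correspond to two measures of error: weighted Nash products and errors relative to a hyperplane.

## 2 Invariant approximate solutions: axioms and threshold rules

Throughout, $P\subset\mathbb R^n$ is a pointed closed convex cone with nonempty interior. We write $x\le y$ if $y-x\in P$, and $x\ll y$ if $y-x\in\operatorname{int}P$. The interval $[x,y]=\{z:x\le z\le y\}$ is compact. The set $]x,y[\,=\{z:x\ll z\ll y\}$ is open, and it is nonempty exactly when $x\ll y$.

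Let $\mathcal Q=\{q-P:q\in\mathbb R^n\}$. Let $\mathcal S$ be the collection of nonempty closed sets contained in some member of $\mathcal Q$. It contains the nonempty finite sets, and $S-P\in\mathcal S$ whenever $S\in\mathcal S$. For $S\in\mathcal S$ put
$$\operatorname{Max}(S)=\{x\in S:(x+P)\cap S=\{x\}\},\qquad \operatorname{WMax}(S)=\{x\in S:(x+\operatorname{int}P)\cap S=\emptyset\}.$$
Both sets are nonempty, because the sections $(x+P)\cap S$ are compact.

A *solution map* $\sigma$ assigns a subset $\sigma(S)\subset S$ to each $S\in\mathcal S$. The rationality axioms of [13] are the following, where $S,T$ range over $\mathcal S$.

**NEM** (*nonemptiness*) $\sigma(S)\neq\emptyset$.

**WAC** (*weak approximation consistency*) If $x\in\sigma(S)$ and $x\le y\in S$, then $y\in\sigma(S)$.

**OC** (*order consistency*) $\sigma(S)\subset\sigma(S-P)$.

**CCA** (*Chernoff's choice axiom*) If $S\subset T$, then $\sigma(T)\cap S\subset\sigma(S)$.

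As in [13], OC and CCA allow us to pass from $\mathcal S$ to $\mathcal Q$. Since $y-P\subset S-P$ for $y\in S$, they give
$$x\in\sigma(S),\quad x\le y\in S\quad\Longrightarrow\quad x\in\sigma(y-P).\tag{1}$$

Let $\operatorname{Aff}(P)$ be the group of affine bijections $gx=A_gx+b_g$ with $A_gP=P$. It acts on $\mathcal S$ and on $\mathcal Q$. For a subgroup $G$ we consider one more axiom, which may be imposed on either collection.

**GI** (*$G$-invariance*) $\sigma(gS)=g\sigma(S)$ for every $g\in G$.

Invariance under a set of maps implies invariance under the group they generate, so nothing is lost by considering only groups. The axioms of translation invariance (TI) and multiplication invariance (MI) in [13] together amount to GI for the group of all maps $x\mapsto\lambda x+b$, $\lambda>0$.

We call $\sigma$ *total* if $\sigma(S)=S$ for all $S$, *exact* if $\sigma(S)\subset\operatorname{WMax}(S)$ for all $S$, and *effective* if it is neither. We call $G$ *compatible* if some effective map satisfies WAC, OC and CCA, together with GI on $\mathcal Q$. Otherwise $G$ is *incompatible*: the impossibility theorem holds for $G$.

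Our examples are threshold rules in the spirit of Luce [12]. A *loss* is a function $\delta$ from the pairs $x\ll y$ to $[0,\infty]$ such that
$$\delta(x',y')\le\delta(x,y)\quad\text{whenever } x\le x'\ll y'\le y.$$
For $0<\varepsilon<\infty$ define
$$\sigma_{\delta,\varepsilon}(S)=\{x\in S:\ \delta(x,y)\le\varepsilon\text{ for every }y\in S\text{ with }x\ll y\}.$$

**Lemma 2.1** *The map $\sigma_{\delta,\varepsilon}$ contains $\operatorname{WMax}$ and satisfies* NEM, WAC, OC *and* CCA. *If $\delta(gx,gy)=\delta(x,y)$ for all $g\in G$, it satisfies* GI *on $\mathcal S$. If $\delta$ takes a value at most $\varepsilon$ and a value greater than $\varepsilon$, the map is effective.*

**Proof.** The defining condition is vacuous at weakly maximal points, which gives the inclusion and NEM. Monotonicity of $\delta$ in the first argument gives WAC, and monotonicity in the second gives OC. CCA and GI are immediate. For the last assertion, apply the map to the sets $\{x,y\}$ with $x\ll y$. ■

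Two losses for $P=\mathbb R^n_+$ will be important in Section 5.

1. For $\alpha\in\mathbb R^n_+$ with $\sum_i\alpha_i=1$, the weighted Nash product (see [14], [9]) of the forgone gains is
$$\pi_\alpha(x,y)=\prod_i(y_i-x_i)^{\alpha_i}.$$

2. For a hyperplane $H=\{z:\langle c,z\rangle=\tau\}$, the error relative to $H$ is
$$\rho_H(x,y)=\frac{\sum_i|c_i|(y_i-x_i)}{\min_{z\in[x,y]}|\langle c,z\rangle-\tau|}.$$

Here and below, a positive number divided by zero is $\infty$. Both losses take arbitrarily small and arbitrarily large values, so their threshold rules are effective.

## 3 Which groups are compatible with approximation?

An affine map $g$ is a *contraction* if $A_g$ has spectral radius less than $1$. It then has a unique fixed point, and its iterates converge to that point uniformly on bounded sets. The *limit set* of $G$ is
$$\Lambda(G)=\operatorname{cl}\{p: p\text{ is the fixed point of a contraction in }G\}.$$
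We write $\Lambda$ when the group is clear.

**Lemma 3.1** *Let $G$ be a subgroup of $\operatorname{Aff}(P)$.*

1. *The set $\Lambda$ is $G$-invariant and lies in every nonempty closed $G$-invariant set. In particular, $\Lambda=\operatorname{cl}(Gp)$ for every $p\in\Lambda$.*
2. *If an open set $O$ meets $\Lambda$ and $B$ is bounded, then $gB\subset O$ for some $g\in G$.*
3. *Subgroups of finite index in $G$ have the same limit set as $G$.*

**Proof.** A conjugate of a contraction is a contraction, so $\Lambda$ is invariant. Iterating a contraction from a point of a closed invariant set shows that the set contains the fixed point. For part 2, take a high power of a contraction whose fixed point lies in $O$. For part 3, note that every element of $G$ has a positive power in the subgroup. ■

The next lemma constructs an invariant loss whenever $\Lambda\ne\mathbb R^n$. The device of minimizing over all transformations is familiar from the theory of extremal antinorms (see [8]). What has to be checked is that the infimum does not vanish.

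**Lemma 3.2** *If $\Lambda\neq\mathbb R^n$, there is a $G$-invariant loss $\delta$ such that:*

1. *$\delta$ is everywhere positive and its supremum is $\infty$;*
2. *if $x_k\ll y_k$ and both sequences converge to a point $z\notin\Lambda$, then $\delta(x_k,y_k)\to0$.*

**Proof.** For a nonempty compact set $I$, let $d(I)=\inf\{\|u-p\|:u\in I,\ p\in\Lambda\}$ if $\Lambda\ne\emptyset$, and let $d(I)=1$ otherwise. Define
$$\delta(x,y)=\inf_{g\in G}\frac{\operatorname{diam}(g[x,y])}{d(g[x,y])}.$$
This is a loss, and it is invariant because $g[x,y]=[gx,gy]$.

If $[x,y]$ contains a ball of radius $r>0$, then $\operatorname{diam}(g[x,y])\ge2r\|A_g\|$. Suppose first that $\Lambda=\emptyset$. Then $\|A_g\|\ge1$ for every $g\in G$. Hence $\delta(x,y)\ge2r$, and part 1 follows. Suppose instead that there is a point $p\in\Lambda$. Since $gp\in\Lambda$,
$$d(g[x,y])\le\|gx-gp\|\le\|A_g\|\,\|x-p\|.$$
Thus $\delta(x,y)\ge 2r/\|x-p\|>0$, and $\delta(p,y)=\infty$ for $y\gg p$. Part 1 follows again.

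For part 2, let $w_k\in[x_k,y_k]$. This sequence is bounded, and its cluster points lie in $[z,z]=\{z\}$. So the intervals shrink to $z$. Their diameters tend to zero, while $d([x_k,y_k])$ has a positive limit. It remains to take the identity for $g$. ■

We can now state the main theorem. Define
$$\sigma_G(S)=\{x\in S:\ ]x,y[\,\cap\,\Lambda(G)=\emptyset\text{ for every }y\in S\}.$$

**Theorem 3.3** *Let $G$ be any subgroup of $\operatorname{Aff}(P)$.*

1. *If $\sigma$ satisfies* WAC, OC *and* CCA, *together with* GI *on $\mathcal Q$, then either $\sigma$ is total or $\sigma(S)\subset\sigma_G(S)$ for every $S\in\mathcal S$.*
2. *This bound is attained: $\sigma_G$ satisfies* NEM, WAC, OC, CCA *and* GI *on $\mathcal S$, and it is not total if $\Lambda\neq\emptyset$.*
3. *If $\Lambda\ne\mathbb R^n$, there are effective maps $\sigma_\varepsilon$, increasing in $\varepsilon>0$, which satisfy* NEM, WAC, OC, CCA *and* GI *on $\mathcal S$. For every $S\in\mathcal S$, the set $\sigma_\varepsilon(S)$ is a neighbourhood in $S$ of $\operatorname{Max}(S)\setminus\Lambda$, and*
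$$\bigcap_{\varepsilon>0}\sigma_\varepsilon(S)=\operatorname{WMax}(S).$$

*Consequently, $G$ is incompatible if and only if $\Lambda(G)=\mathbb R^n$, that is, if and only if $G$ contains a contraction and all its orbits are dense.*

**Proof.** 1. Suppose that $x\in\sigma(S)\setminus\sigma_G(S)$. Choose $y\in S$ such that $]x,y[$ meets $\Lambda$. By (1), $x\in\sigma(y-P)$.

Let $T\in\mathcal S$ and $u\in T$ be arbitrary, and choose $q$ with $T\subset q-P$. Lemma 3.1 gives $g\in G$ such that
$$x\ll gu\le gq\ll y.$$
By WAC, $gu\in\sigma(y-P)$. By CCA, $gu\in\sigma(gq-P)$. By GI, $u\in\sigma(q-P)$, and a second use of CCA gives $u\in\sigma(T)$. Thus $\sigma$ is total.

2. Apply Lemma 2.1 to the invariant loss which equals $\infty$ when $]x,y[$ meets $\Lambda$ and $0$ otherwise. If $x\ll p\ll y$ and $p\in\Lambda$, then $x\notin\sigma_G(\{x,y\})$.

3. Let $\sigma_\varepsilon=\sigma_{\delta,\varepsilon}$, with $\delta$ from Lemma 3.2. This loss takes arbitrarily small and arbitrarily large values, so Lemma 2.1 gives the axioms and effectiveness. Positivity of $\delta$ gives the formula for the intersection.

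Suppose that the neighbourhood property fails at $z\in\operatorname{Max}(S)\setminus\Lambda$. Then there are $x_k,y_k\in S$ with $x_k\to z$, $x_k\ll y_k$ and $\delta(x_k,y_k)>\varepsilon$. The points $y_k$ lie in a fixed order interval, and their cluster points lie in $S\cap(z+P)=\{z\}$. Hence $y_k\to z$, which contradicts Lemma 3.2.

Finally, if $\Lambda=\mathbb R^n$, then $\sigma_G=\operatorname{WMax}$ and $G$ is incompatible by part 1. Otherwise $G$ is compatible by part 3. The reformulation in terms of orbits follows from Lemma 3.1. ■

In particular, the class of compatible groups does not change if NEM and GI on all of $\mathcal S$ are added to the definition. For the transformations considered in [13] we obtain the following.

**Corollary 3.4** *Let $\sigma$ satisfy* WAC, OC *and* CCA. *Suppose that, on $\mathcal Q$, it is invariant under the translations by the $n$ vectors of one basis and under multiplication by one positive number $\lambda\ne1$. Then $\sigma$ is exact or total.*

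**Proof.** The generated group contains a contraction fixing $0$. If $L$ is the lattice generated by the basis, the orbit of $0$ contains the dense set $\bigcup_{k\in\mathbb Z}\lambda^kL$. ■

There is also an exact criterion when WAC is dropped.

**Proposition 3.5** *The axioms* OC *and* CCA, *together with* GI *on $\mathcal Q$, force every solution map to be exact or total if and only if $G$ contains a contraction and acts transitively on $\mathbb R^n$.*

**Proof.** Let $G$ have both properties, and let $\sigma$ satisfy the axioms without being exact. By (1), $x\in\sigma(y-P)$ for some $x\ll y$. By transitivity and conjugation, some contraction $c\in G$ fixes $x$.

Given $u\in T\subset q-P$ with $T\in\mathcal S$, choose $h\in G$ with $hu=x$. For large $k$, the map $g=c^kh$ satisfies $x=gu\le gq\le y$. Applying CCA, GI and CCA in turn gives $x\in\sigma(gq-P)$, $u\in\sigma(q-P)$ and $u\in\sigma(T)$. So $\sigma$ is total.

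Conversely, if $G$ has no contraction, Theorem 3.3 supplies an effective map. If $G$ has an orbit $O\ne\mathbb R^n$, then $\sigma(S)=\operatorname{WMax}(S)\cup(S\cap O)$ is effective and satisfies OC, CCA and GI. ■

Thus both NEM and WAC can be deleted from [13, Theorem 3.3].

**Remark 3.6** Neither OC nor CCA can be deleted, even for $G=\operatorname{Aff}(P)$. The map selecting the points $x\in S$ for which $S\cap(x+\operatorname{int}P)$ is finite satisfies every axiom except OC. The map selecting $S$ when $S=S-P$, and $\operatorname{WMax}(S)$ otherwise, satisfies every axiom except CCA. Both maps are effective.

## 4 Geometry of the limit set

Density of orbits may be hard to verify. We now show that, for a large class of groups with a contraction, every obstruction to it is algebraic. An *algebraic set* is the common zero set of a family of real polynomials. A group is *virtually solvable* if it has a solvable subgroup of finite index.

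We regard affine maps as matrices of order $n+1$ and use three classical facts.

**(F1)** (See [17, Chapter II].) Let $N$ be a group of real unipotent matrices and let $U$ be its real Zariski closure. Then $U$ is a connected, simply connected nilpotent Lie group of unipotent matrices, and $U/\operatorname{cl}N$ is compact. The connected Lie subgroups of $U$ are exactly its algebraic subgroups.

**(F2)** (Chevalley–Rosenlicht; see [4, Section 3.1].) Every orbit of a connected Lie group of real unipotent matrices is, in suitable linear coordinates, the graph of a polynomial map. In particular, it is a closed submanifold and an algebraic set.

**(F3)** (Green; see [1].) Let $\Gamma$ be a discrete cocompact subgroup of a connected, simply connected nilpotent Lie group $U$. If a one-parameter subgroup $R$ has dense image in the torus $U/\Gamma[U,U]$, then $\Gamma R$ is dense in $U$.

We need the following standard consequence.

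**Lemma 4.1** *Let $N$ and $U$ be as in* (F1), *and let $F$ be a connected Lie subgroup of $U$. If $NF[U,U]$ is dense in $U$, then so is $NF$.*

**Proof.** Let $M$ be the identity component of $\operatorname{cl}N$. Its Lie algebra is invariant under conjugation by $N$, hence under conjugation by $U$. So $M$ is normal in $U$, and $\Gamma=(\operatorname{cl}N)/M$ is discrete and cocompact in the simply connected nilpotent group $U'=U/M$.

The image $F'$ of $F$ in $U'$ projects densely into the torus $U'/\Gamma[U',U']$. Each nontrivial character of this torus therefore induces a nonzero linear functional on the Lie algebra of $F'$. Choose a vector $X$ outside the countably many kernels of these functionals. Then $\exp(\mathbb RX)$ has dense image in the torus. By (F3), $\Gamma F'$ is dense in $U'$. Hence $(\operatorname{cl}N)F$, and therefore $NF$, is dense in $U$. ■

**Proposition 4.2** *If $G$ is virtually solvable and contains a contraction, then $\Lambda(G)$ is an algebraic set. If the linear parts of a subgroup of finite index commute, it is an affine subspace.*

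**Proof.** By Lemma 3.1 we may pass to subgroups of finite index. By the Lie–Kolchin theorem we may thus assume that $G$ is triangularizable over $\mathbb C$. Its commutator subgroup $N$ then consists of unipotent matrices. Let $c\in G$ be a contraction with fixed point $p$.

We first show that
$$\Lambda=\operatorname{cl}(Np).\tag{2}$$
For $h\in G$, the commutators $h\,c^kh^{-1}c^{-k}$ belong to $N$. They send $p$ to the points $hc^kh^{-1}p$, which converge to $hp$. So $Gp\subset\operatorname{cl}(Np)$, and (2) follows from Lemma 3.1.

Let $U$ be the real Zariski closure of $N$, and let $F$ be the stabilizer of $p$ in $U$. Both groups are connected by (F1), and both are normalized by $c$. By (F2) the orbit $Up$ is closed, so $U/F\to Up$ is a homeomorphism.

The quotient $W=U/F[U,U]$ is a real vector group, and conjugation by $c$ induces a linear automorphism $C$ of $W$. For $u\in U$ we have $c^kuc^{-k}p=c^kup\to p$. Hence $c^kuc^{-k}F\to F$ in $U/F$, and so
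$$C^kw\to0\quad\text{for every }w\in W.$$

Let $D$ be the closure of the image of $N$ in $W$. It is a closed subgroup with $CD=D$. Its identity component $D_0$ is a linear subspace, is open in $D$, and satisfies $CD_0=D_0$. If $w\in D$, then $C^kw\in D_0$ for large $k$, and hence $w\in D_0$. Thus $D$ is a linear subspace.

The preimage of $D$ in $U$ is a connected closed subgroup containing $N$. By (F1) it equals $U$. Therefore $NF[U,U]$ is dense in $U$, and by Lemma 4.1 so is $NF$. Together with (2), this gives $\Lambda=Up$, which is algebraic by (F2).

For the last assertion, we may also assume that the linear parts of $G$ commute. Then $N$ consists of translations, $U$ is a vector space of translations, and $Up$ is an affine subspace. ■

**Theorem 4.3** *Let $G$ be a subgroup of $\operatorname{Aff}(P)$.*

1. *If $G$ is virtually solvable, it is incompatible if and only if it contains a contraction and leaves no nonempty proper algebraic set invariant.*
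2. *If $P$ is polyhedral, $G$ is incompatible if and only if it contains a contraction and leaves no proper affine subspace invariant.*

**Proof.** Necessity in both parts follows from Theorem 3.3 and Lemma 3.1. Sufficiency in part 1 follows from Proposition 4.2, because $\Lambda$ is invariant.

If $P$ is polyhedral, the linear parts of $G$ permute its finitely many extreme rays. Those of a subgroup of finite index preserve each ray. Since the rays span $\mathbb R^n$, these linear parts are diagonal in a common basis and commute. The last assertion of Proposition 4.2 now applies. ■

Part 2 does not extend to all cones, even for solvable groups.

**Example 4.4** Let $\gamma(t)=(t,t^2/2,t^3/3)$, and let
$$P=\{x\in\mathbb R^3:x_1\ge0,\ x_3\ge0,\ x_2^2\le x_1x_3\}.$$
This is the closed convex cone generated by the vectors $\gamma'(t)$. For $a>0$ and $b\in\mathbb R$, a unique affine map sends $\gamma(t)$ to $\gamma(at+b)$ for all $t$. Its linear part sends $\gamma'(t)$ to $a\gamma'(at+b)$, so it preserves $P$.

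These maps form a solvable group containing the contraction $\operatorname{diag}(1/2,1/4,1/8)$. Its limit set is the curve $\gamma(\mathbb R)$. The group is therefore compatible. It has no invariant proper affine subspace, since such a subspace would contain the curve.

Nor does part 1 extend to all groups. Our construction adapts the ping-pong with null half-planes, or wings, which Drumm [7] used for Margulis spacetimes. See [5] for a survey and [10] for general results on domains of discontinuity in this setting. Here the generators must be contractions, and we give a direct proof.

**Proposition 4.5** *Let $P=\{x\in\mathbb R^3:x_3\ge(x_1^2+x_2^2)^{1/2}\}$. There are two contractions in $\operatorname{Aff}(P)$ which generate a compatible group with no nonempty invariant proper algebraic set.*

**Proof.** Put $v_\theta=(\cos\theta,\sin\theta,1)$ and $u_\theta=(-\sin\theta,\cos\theta,0)$. For $t\ne0$, let $h_{\theta,t}$ be the affine map which fixes the point $u_\theta$ and whose linear part multiplies $v_\theta,u_\theta,v_{\theta+\pi}$ by $t,t^2,t^3$ respectively. In this basis, $P$ is given by $\xi_1,\xi_3\ge0$ and $\xi_2^2\le4\xi_1\xi_3$. So $h_\theta=h_{\theta,1/2}$ is a contraction in $\operatorname{Aff}(P)$. We take $G=\langle h_0^k,h_{\pi/2}^k\rangle$ with $k$ large.

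*Compatibility.* Let $B$ be the compact space of rays through the nonzero vectors $(x,s)\in\mathbb R^3\times[0,\infty)$. Identify $x\in\mathbb R^3$ with the ray through $(x,1)$. Affine bijections extend to homeomorphisms of $B$. If we write
$$x=su_\theta+\xi_1v_\theta+\xi_2u_\theta+\xi_3v_{\theta+\pi},$$
then $h_\theta$ multiplies the coordinates $(s,\xi_1,\xi_2,\xi_3)$ by $(1,\frac12,\frac14,\frac18)$. Consider the compact subsets
$$K_\theta^+=\{\xi_3=0,\ \xi_2\ge0\},\qquad K_\theta^-=\{s=\xi_1=0,\ \xi_2\le0\}$$
of $B$.

Suppose that $z_j\to z\notin K_\theta^-$ and $k_j\to\infty$. Then all cluster points of $h_\theta^{k_j}z_j$ lie in $K_\theta^+$. Indeed, if $(s,\xi_1)\ne(0,0)$ at $z$, the last two coordinates become negligible after normalization. Otherwise $\xi_2>0$ at $z$; this coordinate then stays positive, and $\xi_3$ becomes negligible relative to it. By compactness, for any open neighbourhoods $O_\theta^\pm$ of $K_\theta^\pm$ and all large $k$,
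$$h_\theta^k(B\setminus O_\theta^-)\subset O_\theta^+,\quad\text{and equivalently}\quad h_\theta^{-k}(B\setminus O_\theta^+)\subset O_\theta^-.\tag{3}$$

Let $W_\theta=\{av_\theta+bu_\theta:a\in\mathbb R,\ b\ge0\}\setminus\{0\}$. A point of $W_\theta$ satisfies $x_3=a$ and $x_1+ix_2=(a+ib)e^{i\theta}$. It therefore determines $a$, then $b$, and then $\theta$ modulo $2\pi$. The component $x$ lies in $W_\theta$ on $K_\theta^+$, and in $W_{\theta+\pi}$ on $K_\theta^-$. Hence the four sets $K_0^\pm,K_{\pi/2}^\pm$ are pairwise disjoint, and none contains the origin of $\mathbb R^3$.

Choose their four neighbourhoods pairwise disjoint and disjoint from an open ball $D$ about the origin. Fix $k$ so that (3) holds for $\theta=0,\pi/2$. By induction on its length, every nonempty reduced word in the generators sends $D$ into the neighbourhood associated with its leftmost letter. So no contraction in $G$ has its fixed point in $D$. Thus $\Lambda\cap D=\emptyset$, and $G$ is compatible.

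*Invariant algebraic sets.* Let $Z\ne\emptyset$ be one. The affine bijections preserving $Z$ form a Lie group $H$, whose Lie algebra $\mathfrak h$ consists of affine vector fields. For $\theta=0,\pi/2$, the map $h_{\theta,t}$ is polynomial in $t$ and preserves $Z$ for the infinitely many values $t=2^{-jk}$. It therefore belongs to $H$ for every $t\neq0$. Differentiation at $t=1$ shows that $\mathfrak h$ contains
$$X=(2x_1-x_3,\ 2x_2-2,\ 2x_3-x_1),\qquad Y=(2x_1+2,\ 2x_2-x_3,\ 2x_3-x_2).$$
Conjugating $Y$ by $h_{0,-1}(x)=(-x_1,x_2,-x_3)$ gives
$$Y'=(2x_1-2,\ 2x_2+x_3,\ 2x_3+x_2)\in\mathfrak h.$$
So $\mathfrak h$ contains the field $(Y+Y')/4=x$. Its brackets with $Y$ and $X$ give, up to nonzero factors, the constant fields $(1,0,0)$ and $(0,1,0)$. The bracket of $(1,0,0)$ with $X$ gives $(2,0,-1)$, up to sign. Hence $H$ contains all translations, and $Z=\mathbb R^3$. ■

## 5 The case of von Neumann–Morgenstern transformations

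In this section $P=\mathbb R^n_+$. We denote by $\mathcal V$ the group of maps $gx=(a_ix_i+b_i)_{i\le n}$ with all $a_i>0$. These maps change the unit and origin of each utility separately.

**Lemma 5.1** *A subgroup $G$ of $\mathcal V$ is incompatible if and only if it contains a contraction and leaves no hyperplane invariant.*

**Proof.** By Theorem 4.3, it suffices to extend an invariant proper affine subspace $E$ to an invariant hyperplane. The vectors orthogonal to the direction of $E$ form a nonzero subspace, invariant under the diagonal matrices $A_g$. This subspace contains a common eigenvector $c$. The hyperplane through $E$ with normal $c$ is invariant. ■

A map $g\in\mathcal V$ preserves $H=\{x:\langle c,x\rangle=\tau\}$ exactly when it multiplies the function $\langle c,x\rangle-\tau$ by a constant $\lambda$. This means that
$$a_i=\lambda\ \text{ whenever }c_i\ne0,\qquad\langle c,b\rangle=\tau(1-\lambda).\tag{4}$$
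For finitely many transformations, we obtain a test by linear inequalities and ranks.

**Proposition 5.2** *Let $G$ be generated by the maps $g_jx=(a_{ij}x_i+b_{ij})_{i\le n}$ in $\mathcal V$, $j=1,\dots,m$. Write $a^i=(a_{ij})_j$, $b^i=(b_{ij})_j$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. Then $G$ is incompatible if and only if both of the following hold.*

1. *Some $t\in\mathbb R^m$ satisfies $\sum_jt_j\log a_{ij}<0$ for every $i$.*
2. *For every $i$, the family consisting of $\mathbf 1-a^i$ and the vectors $b^l$ with $a^l=a^i$ is linearly independent.*

**Proof.** The inequalities in condition 1 are strict and homogeneous. They have a real solution exactly when they have an integer solution, which means that $G$ contains a contraction.

By (4), the hyperplane $H$ is invariant exactly when the rows $a^l$ with $c_l\ne0$ have a common value $a$ and $\sum_lc_lb^l=\tau(\mathbf 1-a)$. Under condition 1 no row equals $\mathbf 1$, so every nontrivial linear relation of this form has $c\neq0$. Lemma 5.1 completes the proof. ■

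**Corollary 5.3** *In every dimension, the two maps*
$$x\mapsto x+(1,\dots,1),\qquad x\mapsto(2x_1,3x_2,\dots,(n+1)x_n)$$
*generate an incompatible group. A single map never does. Among the maps $x\mapsto\lambda x+b$, $\lambda>0$, the least number that suffices is $n+1$.*

**Proof.** For the two displayed maps, the rows $a^i=(1,i+1)$ are distinct, $b^i=(1,0)$, and $\mathbf 1-a^i=(0,-i)$. Proposition 5.2 applies with $t=(0,-1)$. In general, condition 2 requires $m\ge2$, and it requires $m\ge n+1$ when all rows $a^i$ coincide. Corollary 3.4 attains the latter bound. ■

We next determine the largest amounts of invariance that can be retained. For $\alpha\in\mathbb R^n_+$ with $\sum_i\alpha_i=1$, and for a hyperplane $H$, put
$$G_\alpha=\Big\{g\in\mathcal V:\prod_ia_i^{\alpha_i}=1\Big\},\qquad G_H=\{g\in\mathcal V:gH=H\}.$$

**Theorem 5.4** *The maximal compatible subgroups of $\mathcal V$ are exactly the groups $G_\alpha$ and $G_H$, and every compatible subgroup of $\mathcal V$ lies in one of them. The effective maps $\sigma_{\pi_\alpha,\varepsilon}$ and $\sigma_{\rho_H,\varepsilon}$ are invariant under $G_\alpha$ and $G_H$ respectively.*

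**Proof.** The loss $\pi_\alpha$ is $G_\alpha$-invariant. By (4), an element of $G_H$ multiplies the numerator and denominator of $\rho_H$ by the same positive factor. Lemma 2.1 gives the last assertion and the compatibility of these groups.

Let $G\subset\mathcal V$ be compatible. If it contains a contraction, then $G\subset G_H$ for some $H$, by Lemma 5.1. Otherwise, the additive group $L=\{(\log a_i)_i:g\in G\}$ misses the open negative orthant. So does its rational span, by clearing denominators. So does its real span, by density. Separation gives a nonzero $\alpha\ge0$ orthogonal to $L$, and after normalization $G\subset G_\alpha$.

It remains to exclude proper inclusions among the listed groups. If $G_\alpha\subset G_\beta$, then $\alpha^\perp\subset\beta^\perp$, so $\alpha=\beta$. The group $G_H$ contains the positive homotheties centred on $H$, so $\Lambda(G_H)=H$. Thus $G_H\subset G_{H'}$ implies $H=H'$. Finally, $G_\alpha$ contains all translations and no contraction, whereas $G_H$ contains a contraction but not all translations. ■

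The group $G_\alpha$ retains every change of origin and imposes just one condition on the $n$ units. It determines the Nash product rule once we add a form of Condorcet's axiom.

**CON** (*Condorcet consistency*) If $x\in S$ and $x\in\sigma(\{x,y\})$ for every $y\in S$ with $x\ll y$, then $x\in\sigma(S)$.

**Theorem 5.5** *A solution map equals $\sigma_{\pi_\alpha,\varepsilon}$ for some $\varepsilon\in(0,\infty)$ if and only if it is effective, has closed values, satisfies* WAC, OC, CCA *and* CON, *and is $G_\alpha$-invariant on $\mathcal Q$.*

**Proof.** Threshold rules satisfy CON. The set $S\setminus\sigma_{\pi_\alpha,\varepsilon}(S)$ is open in $S$, because $\pi_\alpha$ is continuous on the open set of pairs $x\ll y$. The other properties follow from Lemma 2.1.

Conversely, let $\sigma$ have the stated properties. Call a pair $x\ll y$ *accepted* if $x\in\sigma(y-P)$. Suppose that $(x,y)$ is accepted and that $x'\ll y'$ satisfies $\pi_\alpha(x',y')=\lambda\pi_\alpha(x,y)$ with $0<\lambda\le1$. By WAC, the pair $(y-\lambda(y-x),y)$ is accepted. The unique element of $\mathcal V$ sending this pair to $(x',y')$ belongs to $G_\alpha$. Hence $(x',y')$ is accepted.

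Let $\varepsilon$ be the supremum of $\pi_\alpha$ over the accepted pairs. Since $\sigma$ is not exact, (1) gives an accepted pair, so $\varepsilon>0$. If $\varepsilon$ were infinite, all pairs would be accepted. Every $S\in\mathcal S$ lies in $q-\operatorname{int}P$ for some $q$, so CCA would then make $\sigma$ total. Thus $\varepsilon<\infty$.

All pairs with $\pi_\alpha<\varepsilon$ are accepted. Since $\sigma(y-P)$ is closed, so are those with $\pi_\alpha=\varepsilon$. The accepted pairs are therefore exactly those with $\pi_\alpha\le\varepsilon$, and (1) gives $\sigma(S)\subset\sigma_{\pi_\alpha,\varepsilon}(S)$.

For the reverse inclusion, let $x\in\sigma_{\pi_\alpha,\varepsilon}(S)$. For each $y\in S$ with $x\ll y$, the pair $(x,y)$ is accepted, so $x\in\sigma(\{x,y\})$ by CCA. Then CON gives $x\in\sigma(S)$. ■

## References

[1] Auslander, L., Green, L., Hahn, F., 1963. Flows on Homogeneous Spaces. Annals of Mathematics Studies 53, Princeton University Press, Princeton.

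[2] Ayadi, A., N'Dao, Y., 2010. Action of non abelian group generated by affine homotheties on $\mathbb R^n$. arXiv:1009.5356.

[3] Chicco, M., Mignanego, F., Pusillo, L., Tijs, S., 2011. Vector optimization problems via improvement sets. Journal of Optimization Theory and Applications 150, 516–529.

[4] Corwin, L., Greenleaf, F.P., 1990. Representations of Nilpotent Lie Groups and Their Applications, Part I. Cambridge University Press, Cambridge.

[5] Danciger, J., Drumm, T.A., Goldman, W.M., Smilga, I., 2020. Proper actions of discrete groups of affine transformations. arXiv:2002.09520.

[6] Deng, S., 1997. On approximate solutions in convex vector optimization. SIAM Journal on Control and Optimization 35, 2128–2136.

[7] Drumm, T.A., 1992. Fundamental polyhedra for Margulis space-times. Topology 31, 677–683.

[8] Guglielmi, N., Protasov, V., 2013. Exact computation of joint spectral characteristics of linear operators. Foundations of Computational Mathematics 13, 37–97.

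[9] Kalai, E., 1977. Nonsymmetric Nash solutions and replications of 2-person bargaining. International Journal of Game Theory 6, 129–133.

[10] Kapovich, M., Leeb, B., 2023. Domains of discontinuity of Lorentzian affine group actions. arXiv:2301.03707.

[11] Loridan, P., 1984. $\epsilon$-Solutions in vector minimization problems. Journal of Optimization Theory and Applications 43, 265–276.

[12] Luce, R.D., 1956. Semiorders and a theory of utility discrimination. Econometrica 24, 178–191.

[13] Miglierina, E., Molho, E., Patrone, F., Tijs, S.H., 2005. An axiomatic approach to approximate solutions in vector optimization. Working paper 2005/10, Università dell'Insubria. Journal version: Axiomatic approach to approximate solutions in multiobjective optimization, Decisions in Economics and Finance 31 (2008), 95–115. Theorem numbers refer to the working paper.

[14] Nash, J.F., 1950. The bargaining problem. Econometrica 18, 155–162.

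[15] Norde, H., Patrone, F., Tijs, S., 2000. Characterizing properties of approximate solutions for optimization problems. Mathematical Social Sciences 40, 297–311.

[16] Papadimitriou, C.H., Yannakakis, M., 2000. On the approximability of trade-offs and optimal access of web sources. Proceedings of the 41st IEEE Symposium on Foundations of Computer Science, 86–92.

[17] Raghunathan, M.S., 1972. Discrete Subgroups of Lie Groups. Springer, Berlin.
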